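# On Multimarginal Optimal Transport with Overlapping Marginals: Stability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown distribution on $d$ variables, each taking $r$ values, is observed through samples from several overlapping marginals. The sharp bounds that these marginals place on an expectation, known as Fréchet bounds, are values of a multimarginal optimal transport problem. For every fixed family of marginals, we determine how the number of samples needed to estimate these bounds to a small constant accuracy grows with $r$. If the family is acyclic, it is $r^{s+o(1)}$, where $s$ is the number of variables in the second largest marginal. For every other family it is $\exp(r^{\omega+o(1)})$, where $\omega\ge 2$ is an explicit integer determined by vertex connectivity. For example, $\omega=t$ when all $t$-way marginals are observed and $2\le t<d$. The exponential lower bound holds for the probability of a single point, and even if the learner receives samples from the full joint distribution.

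## 1 Introduction

Data sets often record different, overlapping sets of variables. Their joint law is then not identified, and one reports the smallest and largest values of a target expectation over all joint laws with the observed marginals (Rüschendorf, 1991). These Fréchet bounds are used in robust prediction (Wald and Globerson, 2017), evaluation under weak supervision (Maia Polo et al., 2024), causal inference (Ji et al., 2023) and disclosure control (Dobra and Fienberg, 2000). In learning applications the marginals are estimated, so one needs to know how many samples the bounds require.

For disjoint marginals, this is the statistical theory of optimal transport. With two marginals, the rate is set by the simpler one (Hundrieser et al., 2022). Rates for several marginals are given by Gao et al. (2024) and Li and Chen (2025). Work on overlapping marginals concentrates on acyclic families (Doan et al., 2015), and in particular on marginals that share one block of covariates (Fan et al., 2023; Ji et al., 2023). To our knowledge, the sample complexity has not been determined for any cyclic family, including the three pairwise marginals of three variables.

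The existing evidence points both ways. For every fixed family, polynomially many samples suffice to test whether the marginals admit a joint law (Berrett and Samworth, 2023). On the other hand, three-way tables with fixed two-way marginals can encode arbitrary linear programs (De Loera and Onn, 2006), and their dual solutions can be unbounded on infinite spaces (Gladkov et al., 2022). Maximum-entropy distributions over general polytopes can be similarly ill-conditioned (Straszak and Vishnoi, 2019). The encoding of De Loera and Onn spends new symbols on each equation, so it fits $O(r)$ equations into an alphabet of size $r$. The true growth rate is faster than this suggests.

**Contribution.** We attach an integer $\omega$ to each family of marginals. It is zero for acyclic families and at least two otherwise. For cyclic families, we construct two distributions at total variation distance $\exp(-r^{\omega-o(1)})$ whose Fréchet bounds differ by a constant. We then prove that Fréchet bounds are Lipschitz in the marginals with constant $\exp(O(r^\omega\log r))$, and give an estimator with the corresponding sample size. Consequently, sharp bounds can be learned from polynomially many samples exactly when the family is acyclic, and we identify the exponent on both sides of this dichotomy.

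**Organization.** Section 2 sets up the problem and recalls the tools we use. Section 3 defines $\omega$ and presents the two bounds and the estimator. Section 4 concludes. Complete proofs are in the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$. For a signed measure $\sigma$ on a product space, $\sigma_S$ is its marginal on the variables in $S$, and $\sigma_\pm$ are its positive and negative parts. An *$S$-cell* is the set of points with prescribed values on $S$. Total variation distance is denoted by $\mathrm{TV}$. The constants $C,C'$ depend only on $d$ and may change from line to line.

## 2 Preliminary

We first define the estimation problem, and then recall two combinatorial tools.

### 2.1 Optimal Transport with Overlapping Marginals

A *design* $\mathbb S$ is a family of $M\ge2$ subsets of $[d]$, called *patterns*, that cover $[d]$. We assume that no pattern contains another, since the smaller one would add no constraint. The graph $G$ of the design joins two variables if some pattern contains both.

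For a distribution $\mu$ on $[r]^d$ and a known cost $c:[r]^d\to[0,1]$, let
$$\Pi(\mu)=\{\gamma\ge0:\gamma_S=\mu_S\ \ \forall S\in\mathbb S\},\qquad \theta_c(\mu)=\min_{\gamma\in\Pi(\mu)}\langle c,\gamma\rangle .$$
The upper Fréchet bound is $1-\theta_{1-c}(\mu)$.

The learner receives $n$ independent samples from each $\mu_S$. The *sample complexity* $n^*(\mathbb S,r,\varepsilon)$ is the least $n$ such that, for every $c$, some estimator is within $\varepsilon$ of $\theta_c(\mu)$ with probability at least $2/3$ for all $\mu$.

The *stability constant* $H(\mathbb S,r)$ is the least $H$ such that, for all distributions $\gamma$ and $\nu$, some $\gamma'\in\Pi(\nu)$ satisfies
$$\|\gamma-\gamma'\|_1\le H\sum_{S\in\mathbb S}\|\gamma_S-\nu_S\|_1 .$$
It is a constant of the type introduced by Hoffman (1952).

### 2.2 Acyclic Designs

A *junction tree* is a tree whose vertices are sets of variables, such that the sets containing any given variable form a subtree. Nonnegative measures of equal mass on these sets have a common extension whenever adjacent ones agree on their intersection (Vorob'ev, 1962).

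A design is *acyclic* if its patterns form a junction tree, and *cyclic* otherwise. It is acyclic if and only if $G$ is chordal and every clique of $G$ lies in a pattern (Beeri et al., 1983).

**Lemma 1.** *Let $(V_t)$ be a junction tree covering the variables, and let $\nu^t$ be distributions on $[r]^{V_t}$ such that adjacent ones agree on their intersection. For every distribution $\gamma$, there is a distribution $\gamma'$ with marginals $\nu^t$ and $\|\gamma-\gamma'\|_1\le\sum_t\|\gamma_{V_t}-\nu^t\|_1$.*

### 2.3 Linkage

For distinct patterns $S,T$, let $\lambda(S,T)$ be the largest number of vertex-disjoint paths from $S$ to $T$ in $G$. A variable in $S\cap T$ counts as a path.

For $\mathbb A\subset\mathbb S$, let $\partial\mathbb A$ be the set of variables that occur both in $\mathbb A$ and in $\mathbb S\setminus\mathbb A$. If $S\in\mathbb A$ and $T\notin\mathbb A$, then $\partial\mathbb A$ separates $S$ from $T$. Conversely, any separator $U$ contains such a boundary: let $\mathbb A$ consist of $S$ and the patterns reachable from $S$ in $G-U$. Menger's theorem therefore gives
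$$\lambda(S,T)=\min\{|\partial\mathbb A|:S\in\mathbb A,\ T\notin\mathbb A\}.$$

The function $|\partial\mathbb A|$ is symmetric and submodular, so it has a *Gomory–Hu tree* (Gomory and Hu, 1961; Goemans and Ramakrishnan, 1995). This is a tree on $\mathbb S$ with the following property. If $U_e=\partial\mathbb A$, where $\mathbb A$ is one side of the edge $e$, then $\lambda(S,T)$ is the minimum of $|U_e|$ along the tree path from $S$ to $T$.

In particular, for each integer $\ell\ge1$ the sets
$$\mathcal C_\ell(S)=\{S\}\cup\{T:\lambda(S,T)\ge\ell\}$$
partition $\mathbb S$ into subtrees. We call them *$\ell$-classes*. The *core* $W_\ell(S)$ is the intersection of the patterns in $\mathcal C_\ell(S)$.

## 3 Stability and Sample Complexity of Fréchet Bounds

We first define the exponent. For $B\subseteq[d]$, the restriction $\mathbb S[B]$ consists of the maximal sets among $\{S\cap B:S\in\mathbb S\}$.

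**Definition 1 (Prime design).** A design with at least two patterns is *prime* if $G-U$ is connected whenever $U$ is a subset of a pattern.

**Definition 2 (Live levels and the exponent).** In a prime design, a level $\ell\ge1$ is *live* for $S$ if
$$|\mathcal C_\ell(S)|\ge3\qquad\text{and}\qquad|W_\ell(S)|<\ell .$$
The exponent $\omega(\mathbb S)$ is the largest number of live levels of a pattern in a prime restriction $\mathbb S[B]$, with linkage computed within that restriction. It is zero if no restriction is prime.

**Lemma 2.** *Acyclic designs have $\omega=0$, and cyclic designs have $\omega\ge2$.*

**Example 1.** The design of all $t$-subsets of $[d]$, with $2\le t<d$, has $\omega=t$. A design of pairs has $\omega=2$ as soon as its graph contains a cycle.

**Example 2.** Large patterns need not give a large exponent. The design $\{a,b\},\ Z\cup\{a\},\ Z\cup\{b\}$ has $\omega=2$ for every nonempty block $Z$ of further variables. Live levels also need not be consecutive. For the six patterns $Z\cup\{a_i\}$ and $\{a_i,v\}$, with $i\in[3]$ and $|Z|\ge2$, the live levels of $Z\cup\{a_1\}$ are $1$, $2$ and $|Z|+1$.

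### 3.1 The Three-Variable Case

We describe the mechanism informally for the design $\{1,2\},\{1,3\},\{2,3\}$. Take a sequence of $\{1,2\}$-cells. Suppose that the empty cells of the other two tables leave only two locations, $x_b^-$ and $x_b^+$, for the mass of the $b$-th cell. If $x_b^-$ and $x_{b+1}^+$ share a full cell of another table, then mass can enter $x_{b+1}^+$ only after leaving $x_b^-$.

There are two other tables, so $x_b^-$ can lie in two such cells. Moving one unit of mass then makes room for two. After $N$ doublings, a perturbation of size $2^{-N}$ decides whether a constant amount of mass can move.

Using fresh symbols for each doubling gives only $N=O(r)$. To reach $N=r^{2-o(1)}$, symbols must be reused without giving any cell a third location. In a general design, the signal must also pass through patterns too small to record its position in the chain.

### 3.2 The Lower Bound

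**Theorem 1.** *Let $\mathbb S$ be cyclic and $r\ge C$. For every $x^*\in[r]^d$, there are distributions $\mu,\nu$ on $[r]^d$ such that*
$$\mathrm{TV}(\mu,\nu)\le\exp\big(-r^{\omega}e^{-C\sqrt{\log r}}\big),$$
$$\max_{\gamma\in\Pi(\mu)}\gamma(x^*)=0,\qquad\max_{\gamma\in\Pi(\nu)}\gamma(x^*)\ge\frac{2^{-M}}{M+5}.$$

*Proof Sketch of Theorem 1.* The position in the chain is a counter with one digit per live level. We encode it as a harmonic function on $G$, using the rubber-band embeddings of Linial et al. (1988). A harmonic function is determined by its boundary values and its energy. Recording edge lengths in the symbols therefore excludes unwanted locations, as in the constructions of Behrend (1946) and Ruzsa and Szemerédi (1978).

The chain balances only the cells that it uses, and dummy symbols balance the rest. Dummy points turn dominated marginals into exact ones in partial transport, for two marginals (Caffarelli and McCann, 2010; Chapel et al., 2020) and for several disjoint marginals (Le et al., 2021). With overlaps we use a separate dummy symbol for each pattern but one. Primality prevents the mass of the chain from escaping through these symbols. Appendix A gives the full proof. ∎

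**Remark 1.** Since $\mu$ and $\nu$ are close as joint laws, complete observations do not help to distinguish them. The theorem also implies $H(\mathbb S,r)\ge\exp(r^{\omega-o(1)})$.

### 3.3 The Upper Bound

**Theorem 2.** *For every design and every $r\ge2$, we have $H(\mathbb S,r)\le\exp(Cr^\omega\log r)$. If the design is acyclic, then $H(\mathbb S,r)\le1$.*

*Proof Sketch of Theorem 2.* Lemma 1 reduces the problem to prime designs, and then to a linear system along the Gomory–Hu tree. As in Cook et al. (1986), stability follows from a bound on the circuits of this system. We bound circuits block by block, a technique from structured integer programming (Santos and Sturmfels, 2003; Eisenbrand et al., 2019). A class with at most two patterns is totally unimodular, and a class with a large core splits into independent slices. Thus only live levels contribute a factor $r$ to the logarithm of the bound. Appendix B gives the full proof. ∎

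### 3.4 Algorithmic Developments

Empirical marginals usually have no common extension, so we penalize the constraints. Let $S_0$ be a largest pattern, and let $s$ be the largest size among the other patterns. For a family of distributions $P=(P_S)$ and $\Lambda\ge1$, define
$$\theta_{c,\Lambda}(P)=\min_{\gamma\ge0,\ \gamma_{S_0}=P_{S_0}}\Big\{\langle c,\gamma\rangle+\Lambda\sum_{S\ne S_0}\|\gamma_S-P_S\|_1\Big\}.$$

> **Algorithm 1: PenalizedMOT**
> **Parameters:** the cost $c$, the samples and a penalty $\Lambda$.
> 1. Form the empirical marginals $\widehat P=(\widehat P_S)$.
> 2. Solve the linear program above and return $\widehat\theta=\theta_{c,\Lambda}(\widehat P)$.

**Proposition 1.** *Let $P=(\mu_S)$. Then $\mathbb E|\widehat\theta-\theta_{c,\Lambda}(P)|\le C\Lambda\sqrt{r^s/n}$. Moreover, $\theta_{c,\Lambda}(P)\le\theta_c(\mu)$, with equality if $\Lambda\ge H(\mathbb S,r)$.*

We can now state the sample complexity of every design.

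**Theorem 3.** *Let $r\ge C$ and $0<\varepsilon\le1/C$.*

*(a) If $\mathbb S$ is acyclic, then*
$$\frac{r^s}{C\log r}\le n^*(\mathbb S,r,\varepsilon)\le\frac{Cr^s}{\varepsilon^2}.$$

*(b) If $\mathbb S$ is cyclic, then*
$$\exp\big(r^\omega e^{-C\sqrt{\log r}}\big)\le n^*(\mathbb S,r,\varepsilon)\le\frac{\exp(Cr^\omega\log r)}{\varepsilon^2}.$$

The proofs of the lemmas, Proposition 1 and Theorem 3 are in Appendix C.

**Remark 2.** With a moderate penalty, Algorithm 1 estimates a valid lower bound on $\langle c,\mu\rangle$ from polynomially many samples in every design. The exponential cost comes from requiring the bound to be sharp for all $\mu$.

## 4 Conclusion

At small constant accuracy, sharp Fréchet bounds require $r^{s+o(1)}$ samples in acyclic designs and $\exp(r^{\omega+o(1)})$ samples in cyclic ones. These are worst-case statements for a fixed number of variables, and the hard distributions have many empty cells. We have not determined the lower-order terms in the exponents or the optimal dependence on $d$.

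# Supplement to "On Multimarginal Optimal Transport with Overlapping Marginals: Stability and Sample Complexity"

Appendices A and B prove Theorems 1 and 2, and Appendix C proves the other statements. We use three consequences of Definition 1. In a prime design:

- $G-T$ is nonempty and connected for every pattern $T$.
- Every $j\in T$ has a neighbour outside $T$, because $G-(T\setminus\{j\})$ is connected.
- $\lambda(S,T)>|S\cap T|$ for $S\ne T$, because $G-(S\cap T)$ is connected.

## A PROOF OF THEOREM 1

Choose a prime restriction $\mathbb S[B]$ and a pattern $S$ of it with $\omega$ live levels. Holding the variables outside $B$ constant, we may assume that $\mathbb S$ itself is prime. This does not increase $M$.

Let $D$ be the set of live levels of $S$, and write $\mathcal C_\ell$ and $W_\ell$ for its classes and cores. Fix distinct $T_1,T_2\in\mathcal C_{\max D}\setminus\{S\}$. Both belong to $\mathcal C_\ell$ for every $\ell\in D$. Fix also $j_1\in S\setminus T_1$ and $j_2\in S\setminus T_2$.

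**Step 1: We construct a code.** Give the edges of $G$ positive weights $w_{jk}$. For $v\in\mathbb R^S$, let $\Phi v$ minimize the energy $\sum_{jk}w_{jk}(X_j-X_k)^2$ subject to $X_S=v$. Since $G$ is connected, the minimizer is unique and linear in $v$.

We can choose integer weights such that $v\mapsto(\Phi v)_T$ has rank at least $\lambda(S,T)$ for every $T\ne S$. To see this, take $\lambda(S,T)$ disjoint paths from $S$ to $T$, each meeting $S$ only in its first vertex. Let the weights on these paths tend to infinity, with the other weights fixed. The minimum energy stays bounded, by comparison with a function that is constant on each path. Hence the value at the end of each path tends to the value at its start, and the corresponding minor of $\Phi$ tends to one. This minor is thus a nonzero rational function of the weights. Some positive integer point avoids the zeros of these finitely many functions.

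Next we choose vectors $v_k\in\mathbb R^S$, for $k\in D$, with $v_k=0$ on $W_k$. We require that, for all $\ell\in D$ and $T\in\mathcal C_\ell$, the vectors $(\Phi v_k)_T$ with $k\le\ell$ be linearly independent.

For one pair $(\ell,T)$, choose the vectors in decreasing order of $k$. The map $v\mapsto(\Phi v)_T$ has rank at least $\ell$. This includes $T=S$, since $|S|\ge\ell$. On vectors vanishing on $W_k$, its rank is at least $\ell-|W_k|\ge\ell-k+1$, which exceeds the number of vectors already chosen. So a choice exists for each pair, and a generic rational choice works for all pairs. Scale it so that each $\Phi v_k$ is integral.

Let $m$ be a positive integer and $L=2^m$. A *counter* is a tuple $u=(u^k)_{k\in D}$ of digits $u^k\in\{0,\dots,L-1\}^m$. Its *codeword* is
$$h(u)_j=\sum_{k\in D}(\Phi v_k)_j\,u^k\in\mathbb Z^m .$$
Its *edge lengths* are the integers $\|h(u)_j-h(u)_{j'}\|_2^2\le CmL^2$, one for each edge $jj'$ of $G$. The code has three properties.

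* **(H1)** The digit $u^\ell$ does not affect $h(u)$ on $W_\ell$.
* **(H2)** Let $\ell\in D$ and $T\in\mathcal C_\ell$. If all digits of $u$ and $u'$ above level $\ell$ vanish and $h(u)_T=h(u')_T$, then $u=u'$. In particular, each of $h(u)_S$ and $h(u)_{T_1}$ determines an arbitrary counter $u$.
* **(H3)** If $Y_S=h(u)_S$ and $Y$ has the same edge lengths as $h(u)$, then $Y=h(u)$.

Property (H3) holds because $Y$ has the same energy as the unique minimizer.

**Step 2: We enumerate the counters.** A *move at level $\ell$* changes one entry of $u^\ell$ by $\pm1$. It is allowed only when all digits above level $\ell$ vanish. The graph of allowed moves has degree at most $2\omega m$. It is connected, since the digits can be cleared from the highest level down.

A depth-first traversal of a spanning tree gives a walk $u_0,\dots,u_N$ with $N\ge L^{\omega m}$ that visits each counter at most $2\omega m+1$ times. Let $\ell_i$ be the level of the move from $u_i$ to $u_{i+1}$.

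**Step 3: We define the chain.** Put $K=M+5$. The *units* are the integers $0\le b<NK$. For $0\le a<K$, the unit $b=iK+a$ lies in *block* $i$ at *position* $a$, and has counter $u(b)=u_i$. Its weight is $\alpha_b=2^i$ if $a\le5$, and $\alpha_b=2^{i+1}$ otherwise. Each unit has two *nodes* $x_b^+$ and $x_b^-$, which will be two points in one $S$-cell.

Each unit $b\ge1$ has a pattern $R_b$. Writing $b=iK+a$ with $1\le a\le K$, we set

- $R_b=T_1$ for $a=1,3,5$, and $R_b=T_2$ for $a=2,4,6$;
- for $a=7,\dots,K$, the patterns $R_b$ run through a fixed list of all members of $\mathcal C_{\ell_i}\setminus\{S\}$, with repetitions allowed and with $T_1$ last.

The *junction* $J_b$ has pattern $R_b$. It consists of $x_b^+$ and $x_{b-1}^-$, together with $x_{b-6}^-$ if $b$ is at position 6. In every junction, the weight of the plus node equals the total weight of the minus nodes.

A *cluster* is a connected component of nodes under junctions. Each block has one *large cluster* $J_{iK+1}\cup J_{iK+6}$, whose units are at positions $0,1,5,6$. The other clusters are two-node junctions and the singletons $\{x_0^+\}$ and $\{x_{NK-1}^-\}$. A cluster belongs to the block of its first unit. Its *kind* is the position of that unit, except that each singleton has a kind of its own.

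For $j\in S$, define the *birth time* $\beta_b(j)$ as follows. Set $\beta_0(j)=0$. For $b\ge1$, set $\beta_b(j)=\beta_{b-1}(j)$ if $j\in R_b$, and $\beta_b(j)=b$ otherwise. There is one exception: if $b$ is at position 5 and $j\in T_2\setminus T_1$, then $\beta_b(j)=\beta_{b-5}(j)$.

The table lists birth times by their position in the block, with $\circ$ denoting the value held at position 0.

| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $j\in T_1\cap T_2$ | ∘ | ∘ | ∘ | ∘ | ∘ | ∘ | ∘ |
| $j\in T_1\setminus T_2$ | ∘ | ∘ | 2 | 2 | 4 | 4 | 6 |
| $j\in T_2\setminus T_1$ | ∘ | 1 | 1 | 3 | 3 | ∘ | ∘ |
| $j\notin T_1\cup T_2$ | ∘ | 1 | 2 | 3 | 4 | 5 | 6 |

* **(B1)** Distinct units have distinct vectors $\beta_b$.
* **(B2)** If $b$ is not a unit of a cluster $\Gamma$, then for some $j\in S$ the value $\beta_b(j)$ differs from $\beta_{b'}(j)$ for all units $b'$ of $\Gamma$.

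For (B1), a unit $b\ge1$ not at position 5 has $\beta_b(j)=b$ on $S\setminus R_b$, so it differs from every earlier unit. A unit $b$ at position 5 has $\beta_b(j_2)\ge b-1$, and it differs from unit $b-1$ at $j_1$.

For (B2), let $f$ and $g$ be the first and last units of $\Gamma$. There are three cases.

- If $b<f$, take $j\in S\setminus R_f$. All units of $\Gamma$ have birth time at least $f$ at $j$.
- If $b>g$, then $\beta_b$ takes a value above $g$, except possibly when $b$ is at position 5 and $g=b-1$. In that case $\Gamma$ has positions 3 and 4, and $j_1$ works.
- If $f<b<g$, then $\Gamma$ is large. By the table, $j_2$ works at position 2, and $j_1$ works at positions 3 and 4.

**Step 4: We realize the nodes as points.** A symbol consists of a colour, a code value and a tag. On $S$, all three depend only on the unit.

*Colours.* For $j\in S$, colour the birth times with $2K$ colours, so that distinct values occurring within two consecutive blocks receive distinct colours. This can be done greedily in order of birth. Unit $b$ has the colour of $\beta_b(j)$ at $j$. For $j\notin S$, use at most four colours, assigned by a fixed rule from the junctions of the cluster, so that the following holds.

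* **(P1)** Two nodes of a cluster have the same colour at $j$ if and only if they are connected by junctions whose patterns contain $j$.

For $j\in S$, property (P1) follows from the recursion and the table.

*Code values.* For $j\notin S$, every node of a cluster in block $i$ has code value $h(u_i)_j$. For $j\in S$, unit $iK+a$ has code value $h(u_i)_j$ if $j\in R_{iK+a'}$ for all $7\le a'\le a$, and $h(u_{i+1})_j$ otherwise. At $a=K$ the first case applies only on $W_{\ell_i}$. By (H1), the rule then agrees with the code values of the first unit of block $i+1$.

The *offset* of a node of unit $b$ is its vector of code values minus $h(u(b))$.

*Tags.* The *descriptor* $\Delta_i$ of block $i$, and of its units, lists the move $u_{i+1}-u_i$, the number of earlier visits to $u_i$, the edge lengths of $h(u_i)$, and the colours of the units of the block. Thus $(\Delta_i,u_i)$ determines $i$. Let $\Delta_N$ be blank.

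A unit in block $i$ has tag $\Delta_i$ at $j_1$, and no tag elsewhere on $S$. At every $j\notin S$, a node is tagged with the *label* $(\Delta_i,\Delta_{i+1},\text{kind})$ of its cluster, where $i$ is the block of the cluster. The two nodes of a unit lie in clusters of different kinds, so they are distinct points.

The definitions give two further properties.

* **(P2)** Nodes of one cluster with the same colour at $j$ have the same symbol at $j$. In particular, $J_b$ lies in a single $R_b$-cell.
* **(P3)** Units with the same descriptor and position have the same colours, tags and offsets on $S$. In two clusters with the same label, corresponding nodes have the same colours, tags and offsets everywhere, and their units have the same descriptor and position.

For (P2), note that the tag at $j_1$ changes only across a junction with pattern $T_1$, and $j_1\notin T_1$.

There are at most $(CL)^m$ code values and $(CmL)^C$ colours and tags. Including the $M-1$ dummy symbols introduced below, each variable needs at most $2^{m^2+C'm}$ symbols. Take the largest $m$ for which this is at most $r$. Then
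$$N\ge2^{\omega m^2}\ge r^\omega e^{-C\sqrt{\log r}}.\tag{1}$$

**Step 5: We show that reusing symbols creates no unwanted coincidences.** We prove three claims.

*(a) Distinct units occupy distinct $S$-cells.* Two units in the same cell have the same descriptor. By (B1) they have the same position, and hence the same offset on $S$. By (H2) their counters agree, so their blocks agree.

*(b) The $R_b$-cell of $J_b$ contains no node outside $J_b$.* Write $R=R_b$, and let $J_b$ lie in the cluster $\Gamma$ of block $i$. Since $R\not\subseteq S$, any node $x'$ in the cell lies in a cluster with the same label, say in block $i'$. By (P3), its counterpart $x\in\Gamma$ has the colours of the cell on $R$. By (P1) and the incomparability of $T_1$ and $T_2$, we have $x\in J_b$.

The nodes $x$ and $x'$ agree on $R$ and have equal offsets, and the two blocks have the same move. Hence $h(u_i)_R=h(u_{i'})_R$. Both counters vanish above level $\ell_i$, and $R\in\mathcal C_{\ell_i}$. By (H2), $u_i=u_{i'}$. So $i=i'$ and $x'=x$.

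*(c) Let $y$ lie in the $S$-cell of unit $b$. If $y$ agrees on each pattern with some node, then $y\in\{x_b^+,x_b^-\}$.*

Adjacent variables outside $S$ carry the same label in $y$. Since $G-S$ is connected, $y$ carries a single label. For each $T\neq S$, the point $y$ therefore agrees on $T$ with a node of a cluster $\Gamma_T$ having that label. Let $\Gamma=\Gamma_{T_1}$, and let $i$ be its block.

Every $j\in S$ lies in a second pattern, so the colour and tag of $y_j$ occur at $j$ in $\Gamma$. Taking $j=j_1$ shows that some unit $\tilde b$ in block $i$ or $i+1$ has the same descriptor and position as $b$. It has the colours of $y$ on $S$, so (B2) shows that $\tilde b$ is a unit of $\Gamma$. Thus every pattern, including $S$, has a *witness* in $\Gamma$, meaning a node with the colours of $y$ on that pattern.

We next show that a single node has the colours of $y$ everywhere. Remove the nodes of $\Gamma$ one at a time until one remains. In a large cluster, remove those at positions 1, 6 and 5, in that order. Let $x$ be the next node to be removed, and let $R$ be the pattern of its junction. By (P1), $x$ agrees on $R$ with another remaining node, and no other node shares its colour at any $j\notin R$.

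- Suppose that $y$ has the colour of $x$ at some $j\notin R$. Then $x$ is the only witness for the patterns containing $j$, so $y$ has the colours of $x$ at all neighbours of $j$. The graph $G-R$ is connected, and each variable of $R$ has a neighbour in it. So $y$ has the colours of $x$ everywhere.
- Otherwise, $x$ witnesses no pattern other than $R$. Every pattern then keeps a witness after $x$ is removed.

We conclude that $y$ has the colours of a node $x\in\Gamma$. By (B1), $x$ belongs to $\tilde b$.

For $T\ne S$, let $x^T$ be the counterpart of $x$ in $\Gamma_T$, and let $b_T$ be its unit. By (P2), $y_T=x^T_T$. Subtract the offset of $x$ from the code values of $y$, and call the result $Y$. By (P3),
$$Y_S=h(u(b))_S,\qquad Y_T=h(u(b_T))_T\quad(T\ne S).$$
The units $b$ and $b_T$ have the same descriptor, so $Y$ has the edge lengths of $h(u(b))$. By (H3), $Y=h(u(b))$. Since $b_{T_1}=\tilde b$, property (H2) gives $u(\tilde b)=u(b)$, and therefore $\tilde b=b$. Now $y$ and $x$ have the same colours, tags and code values. This proves (c).

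**Step 6: We balance all marginals with dummy symbols.** Let
$$\sigma=\sum_b\alpha_b\big(\delta_{x_b^+}-\delta_{x_b^-}\big).$$
Then $\sigma_S=0$. By (b), $\sigma$ also gives mass zero to the cell of every junction.

List the patterns other than $S$ as $Q_1=T_1,Q_2,\dots,Q_{M-1}$. Let $E_k$ replace every coordinate outside $Q_k$ by a new symbol $*_k$, and let it act on measures by pushforward. Define
$$\tilde\sigma=(I-E_{M-1})\cdots(I-E_1)\sigma .$$
The factor $I-E_k$ makes the $Q_k$-marginal zero. It also preserves every zero marginal, because $E_k$ acts coordinatewise. Hence $\tilde\sigma_T=0$ for all $T\in\mathbb S$.

Expanding the product, each point in the support of $\tilde\sigma$ has the form $x^A$ for a node $x$ and a set $A\subseteq[M-1]$. Its $j$-th coordinate is $*_k$ for the largest $k\in A$ with $j\notin Q_k$, and is $x_j$ if there is no such $k$. Since no pattern contains another, we obtain the following.

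* **(D1)** On an $S$-cell without dummy symbols, $\tilde\sigma$ coincides with $\sigma$.
* **(D2)** On a $Q_k$-cell $z$ without dummy symbols, $\tilde\sigma$ equals $\sigma$ plus the mass $-\sigma_{Q_k}(z)$ at the single point $(z,*_k,\dots,*_k)$.

By (D2), $\tilde\sigma$ coincides with $\sigma$ on the cell of every junction. We need one more property.

* **(D3)** Let $y$ lie in the $S$-cell of unit $b$. If $y$ agrees on each pattern with some point in the support of $\tilde\sigma$, then $y\in\{x_b^+,x_b^-\}$.

Suppose that $y$ contains a dummy symbol. Let $k$ be the largest index that occurs, and let $y_j=*_k$. Then $j\notin Q_k$. If $j'\notin Q_k$ is a neighbour of $j$, the pair $(y_j,y_{j'})$ occurs in some $x^A$ with $k\in A$. So $y_{j'}$ is a dummy symbol of index at least $k$, and hence equals $*_k$. Since $G-Q_k$ is connected, $y$ equals $*_k$ everywhere outside $Q_k$. This is impossible, because $S\not\subseteq Q_k$.

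Thus $y$ has no dummy symbol. It then agrees on each pattern with a node, and (c) proves (D3).

**Step 7: We define the two distributions.** Let $z_0$ be the $T_1$-cell of $x_0^+$. It contains no other node, because the label of $x_0^+$ is unique. By (D2), the point $y_0=(z_0,*_1,\dots,*_1)$ has $\tilde\sigma(y_0)=-1$. Put
$$Z=\|\tilde\sigma_-\|_1,\qquad\nu=\frac{\tilde\sigma_-}{Z},\qquad\mu=\frac{\tilde\sigma_--\delta_{y_0}}{Z-1}.$$
We have $2^N\le Z\le2^{M-1}\sum_b\alpha_b\le K2^{M+N}$. Hence $\mathrm{TV}(\mu,\nu)=1/Z\le2^{-N}$, which is the claimed bound by (1).

Rename the symbols so that $x^*=x^+_{NK-1}$. The distribution $\tilde\sigma_+/Z$ belongs to $\Pi(\nu)$, and it gives $x^*$ the mass $2^N/Z\ge2^{-M}/K$.

Finally, let $\gamma\ge0$ have the same marginals as $\tilde\sigma_--\delta_{y_0}$. By (a), (D1) and (D3),
$$\gamma(x_b^+)+\gamma(x_b^-)=\alpha_b\qquad\text{for all }b.\tag{2}$$
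We show by induction that $\gamma(x_b^+)=0$. For $b=0$, the cell $z_0$ has mass zero. For $b\ge1$, the mass of the cell of $J_b$ is the total weight of the minus nodes of $J_b$. These nodes belong to earlier units, so by (2) and the induction hypothesis they carry all of this mass. Hence $\gamma(x_b^+)=0$. In particular, $\gamma(x^*)=0$. ∎

## B PROOF OF THEOREM 2

The acyclic case is Lemma 1. We prove the general bound in three steps.

**Step 1: We reduce to prime designs.** Write $H(B)$ for the stability constant of $\mathbb S[B]$. If this restriction has one pattern, then $H(B)\le1$.

Suppose that it has at least two patterns and is not prime. Then $B=B_1\cup B_2$ for proper subsets $B_1,B_2$ such that each pattern lies in one of them and $U=B_1\cap B_2$ lies in a pattern. Given $\gamma$ and $\nu$, correct $\gamma_{B_1}$ and $\gamma_{B_2}$ separately, using the constants $H(B_1)$ and $H(B_2)$. Both results have $U$-marginal $\nu_U$. Lemma 1 then gives $H(B)\le H(B_1)+H(B_2)$.

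This recursion has depth at most $d$, so it suffices to treat a prime design.

**Step 2: We bound $H$ by the size of circuits.** A *circuit* of an integer matrix is a nonzero kernel vector with minimal support and coprime integer entries. We use the standard fact that every kernel vector is a nonnegative combination of circuits whose nonzero entries agree with it in sign.

Take a Gomory–Hu tree and set $V_S=S\cup\bigcup_{e\ni S}U_e$. The sets $V_S$ containing a variable $j$ form the subtree spanned by the patterns containing $j$. So $(V_S)$ is a junction tree, and $V_S\cap V_T=U_e$ for each edge $e=ST$.

Consider unknown arrays $z^S$ on $[r]^{V_S}$ and slack arrays $\eta^S$ on $[r]^S$, with the equations
$$(z^S)_S+\eta^S=0\quad(S\in\mathbb S),\qquad (z^S)_{U_e}=(z^T)_{U_e}\quad(e=ST).\tag{3}$$
For a subtree $\mathcal C$, keep only the unknowns and equations of its vertices and edges. Let $g(\mathcal C)$ be the largest $\ell_1$-norm of a circuit of this subsystem, or 1 if there is none.

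Given $\gamma$ and $\nu$, the arrays $z^S=(\nu-\gamma)_{V_S}$ and $\eta^S=\gamma_S-\nu_S$ solve (3). Decompose this solution into sign-compatible circuits and discard those with zero slack. The remaining sum $(\bar z,\eta)$ still solves (3).

Each entry of $\gamma_{V_S}+\bar z^S$ lies between the corresponding entries of $\gamma_{V_S}$ and $\nu_{V_S}$. These arrays are therefore nonnegative. They also agree along the tree and have $S$-marginals $\nu_S$. Each retained circuit has slack of norm at least one, so sign compatibility gives $\|\bar z\|_1\le g(\mathbb S)\|\eta\|_1$. By Lemma 1, $H\le g(\mathbb S)$.

**Step 3: We bound the circuits.** For an $\ell$-class $\mathcal C$, let $\omega_\ell(\mathcal C)$ be the maximum, over $S\in\mathcal C$, of the number of levels $k\ge\ell$ that are live for $S$. We claim that if $|\mathcal C|\le2$, or if the core of $\mathcal C$ has at least $\ell-1$ variables, then
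$$\log g(\mathcal C)\le C\,r^{\omega_\ell(\mathcal C)}\log r.\tag{4}$$
The case $\ell=1$ and $\mathcal C=\mathbb S$ proves the theorem. We use downward induction on $\ell$.

*Case 1: $|\mathcal C|\le2$.* This covers all $\ell>d$. After changing the signs of some rows, every column has at most one entry $+1$, at most one entry $-1$, and no other nonzero entry. The matrix is totally unimodular, so its circuits have entries in $\{0,\pm1\}$. Hence $g(\mathcal C)\le4r^d$.

*Case 2: the core has at least $\ell$ variables.* Since $\lambda(S,T)>|S\cap T|$, the class $\mathcal C$ is also an $(\ell+1)$-class. The induction hypothesis applies.

*Case 3: $|\mathcal C|\ge3$ and the core $W$ has exactly $\ell-1$ variables.* Then $\ell$ is live. For $S\in\mathcal C$, let $k(S)>\ell$ be the next level that is not live for $S$. Members of $\mathcal C_{k(S)}(S)$ have the same classes as $S$ up to level $k(S)$. The classes $\mathcal C_{k(S)}(S)$ therefore partition $\mathcal C$.

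Each part $\mathcal C'$, with its level $k$, has at most two members or a core of size at least $k$. So it satisfies (4) by induction. Since the levels $\ell,\dots,k-1$ are live for its members,
$$k-\ell+\omega_k(\mathcal C')\le\omega_\ell(\mathcal C).\tag{5}$$

Every pattern of $\mathcal C$ contains $W$, and so does $U_e$ for every edge inside $\mathcal C$. The subsystem therefore splits into independent slices indexed by $x_W$. Any circuit $\zeta$ lies in one slice, and we work in that slice.

Let $F$ be the matrix of equations for the edges joining different parts. An edge leaving $\mathcal C'$ has $|U_e|\le k-1$. Hence the columns of $\mathcal C'$ meet at most $Mr^{k-\ell}$ rows of $F$.

The remaining equations are block diagonal over the parts. Write $\zeta$ as a combination of linearly independent circuits $y_0,\dots,y_p$ of these blocks, all supported inside the support of $\zeta$. Any linear relation among $Fy_0,\dots,Fy_p$ gives a solution of the whole subsystem supported inside that of $\zeta$. Such a solution is a multiple of $\zeta$, so the space of relations has dimension exactly one. It follows that at most $Mr^{k-\ell}+1$ of the $y_i$ belong to $\mathcal C'$.

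We have $\|Fy_i\|_1\le M\|y_i\|_1$. By Cramer's rule, the relation can be taken to have integer coefficients $a_i$ with $|a_i|\le\prod_{i'\ne i}M\|y_{i'}\|_1$. The vector $\sum_i a_iy_i$ is a nonzero integer multiple of $\zeta$, so
$$\|\zeta\|_1\le(p+1)\prod_{i=0}^pM\|y_i\|_1\le\prod_{i=0}^p2M\|y_i\|_1 .$$
Consequently,
$$\log\|\zeta\|_1\le\sum_{\mathcal C'}(Mr^{k-\ell}+1)\log\big(2Mg(\mathcal C')\big).$$
The induction hypothesis and (5) give (4). The constant increases at most $d$ times, so it depends only on $d$. ∎

## C PROOF OF REMAINING RESULTS

### C.1 Proof of Lemma 1

On the support of $\gamma$, put
$$\gamma^\circ(x)=\gamma(x)\min_t\min\Big\{1,\frac{\nu^t(x_{V_t})}{\gamma_{V_t}(x_{V_t})}\Big\}.$$
Then $\gamma^\circ_{V_t}\le\nu^t$, and the removed mass $\rho$ is at most $\frac12\sum_t\|\gamma_{V_t}-\nu^t\|_1$. The residuals $\nu^t-\gamma^\circ_{V_t}$ are nonnegative, have mass $\rho$, and agree along the tree. Adding a common extension of them to $\gamma^\circ$ gives $\gamma'$, with $\|\gamma-\gamma'\|_1\le2\rho$. ∎

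### C.2 Proof of Lemma 2

By the characterization in Section 2.2, restrictions of an acyclic design are acyclic. If such a restriction has at least two patterns, the intersection of two adjacent patterns in its junction tree disconnects its graph. So no restriction is prime.

If the design is cyclic, there are two possibilities. The graph $G$ may have a chordless cycle $B$ of length at least four. Then $\mathbb S[B]$ consists of the edges of this cycle, is prime, and has live levels 1 and 2. Otherwise, there is a minimal clique $B$ contained in no pattern, of size $t+1\ge3$. Then $\mathbb S[B]$ consists of all $t$-subsets of $B$, is prime, and has live levels $1,\dots,t$. ∎

### C.3 Proof of Proposition 1

Members of $\Pi(\mu)$ incur no penalty, so $\theta_{c,\Lambda}(P)\le\theta_c(\mu)$. If $\Lambda\ge H$, any feasible $\gamma$ can be moved into $\Pi(\mu)$ at a cost no larger than its penalty. This gives equality.

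For the error bound, we follow the transform argument of Hundrieser et al. (2022). By the minimax theorem,
$$\theta_{c,\Lambda}(P)=\max_{\|f_S\|_\infty\le\Lambda}\Big\{\langle f^c,P_{S_0}\rangle+\sum_{S\ne S_0}\langle f_S,P_S\rangle\Big\},$$
where
$$f^c(z)=\min_{x:\,x_{S_0}=z}\Big\{c(x)-\sum_{S\ne S_0}f_S(x_S)\Big\}.$$
The same formula holds for $\widehat P$.

The vector $f$ has at most $Mr^s$ entries, and $f\mapsto f^c$ is $M$-Lipschitz in the supremum norm. Each of the $M$ function classes in the formula is therefore bounded by $M\Lambda$, and has metric entropy at most $Mr^s\log(3M\Lambda/\tau)$ at scale $\tau\le M\Lambda$. Dudley's entropy integral bounds the expected supremum of each empirical process by $C\Lambda\sqrt{r^s/n}$. Summing over the patterns completes the proof. ∎

### C.4 Proof of Theorem 3

Both upper bounds follow from Proposition 1 and Markov's inequality, with $\Lambda$ equal to the bound in Theorem 2.

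For the lower bound in (b), take $c=1-\mathbf 1_{\{x^*\}}$ and the distributions of Theorem 1. If $2\varepsilon<2^{-M}/(M+5)$, an $\varepsilon$-accurate estimator distinguishes $\mu$ from $\nu$ with probability at least $2/3$. This requires $Mn\,\mathrm{TV}(\mu,\nu)\ge1/3$, which gives the claim.

For the lower bound in (a), we use a result of Valiant and Valiant (2011). Estimating $\mathrm{TV}(p,q)$ to a sufficiently small constant accuracy, for unknown distributions $p,q$ on $k$ points, requires $\Omega(k/\log k)$ samples.

Let $S_1\ne S_0$ be a pattern of size $s$. Let $T$ be its neighbour on the junction-tree path to $S_0$. Choose $j'\in S_1\setminus T$ and $j\in S_0\setminus S_1$. The patterns containing $j$ and those containing $j'$ lie on opposite sides of the edge $TS_1$, so no pattern contains both. Fix an injection $\iota:S_1\setminus S_0\to S_0\setminus S_1$ with $\iota(j')=j$.

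Let $k=\lfloor r/2\rfloor r^{s-1}$. Draw a fair bit $\xi$, and then draw $Y\sim p$ if $\xi=0$ and $Y\sim q$ if $\xi=1$. Store $(Y,1-\xi)$ in the variables of $S_1$, with the bit held in $j'$. Let each variable $\iota(l)$ copy variable $l$, except that $j$ holds the bit $\xi$ in place of $1-\xi$. Hold all other variables constant. This defines $\mu$, and one sample from $\mu$ costs one sample from $p$ or $q$.

Let $c(x)=1$ if $x_{\iota(l)}\ne x_l$ for some $l$, and $c(x)=0$ otherwise. Every $\gamma\in\Pi(\mu)$ couples the laws of $(Y,\xi)$ and $(Y,1-\xi)$. These laws are at distance $\mathrm{TV}(p,q)$, so $\theta_c(\mu)\ge\mathrm{TV}(p,q)$.

Conversely, keep $Y$ common and couple the two bits maximally given $Y$. This changes no observed marginal, because no pattern contains both bits, and it has cost $\mathrm{TV}(p,q)$. Hence $\theta_c(\mu)=\mathrm{TV}(p,q)$, and $n^*\ge r^s/(C\log r)$. ∎
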